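# A Sharp Bound on the Set of Slopes at Which Methods Free from Second Derivative Exceed the Kung–Traub Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The order of a root-finding method may depend on the slope $f'(\alpha)$ at the root. We consider deterministic methods without memory that use $n\ge2$ evaluations of $f$ or $f'$ per step. We prove that the slopes at which such a method has order greater than $2^{n-1}$ form a set of Hausdorff dimension at most $(n-2)/(n-1)$, and we construct methods attaining this dimension. For $n\ne3$ the bound holds even if derivatives of all orders are allowed. For three evaluations of $f$ or $f'$, we also show that the order can exceed five only on a set of dimension zero, and that five is the least number with this property.

## 1. Introduction

Let $\alpha$ be a simple root of a real equation $f(x)=0$. We call $s=f'(\alpha)\neq0$ its *slope*. Newton's method and Cauchy's square-root method are unchanged when $f$ is multiplied by a constant, so their orders do not depend on $s$.

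This is no longer true for the variants of Cauchy's method given by Liu and Li [1], who eliminate $f''$ by fitting a conic with a fixed quadratic part $ax^2+by^2+cxy$. Their methods use three evaluations. For the simplest truncation of the square root, equations (2.33) and (2.37) of [1] give
$$e_{k+1}=\frac{2a+cs}{a+cs+bs^2}\left(\frac{f''(\alpha)}{2s}\right)^2e_k^3+O(e_k^4).\tag{1.1}$$
Thus the member $a=b=c=1$, for which they report faster than cubic convergence, has order three at every slope except $s=-2$, where it has order at least four. We ask how far such gains can be taken. On how large a set of slopes can one method exceed the best order available in general?

A *method with $n$ evaluations* starts from a real number $x$ and successively obtains $n$ answers $f^{(k_j)}(z_j)$. The real *node* $z_j$ and the integer $k_j\ge0$ depend on $x$ and the earlier answers. The method then returns a number $T_f(x)$ determined by $x$ and the answers. Its rules are deterministic and everywhere defined, but need not be continuous or measurable. The method is *free from second derivative* if always $k_j\le1$.

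The *order at slope $s$*, written $p_T(s)$, is the supremum of those $p$ such that
$$T_f(x)-\alpha=O(|x-\alpha|^p)\qquad(x\to\alpha)$$
for every real entire $f$ and every root $\alpha$ with $f'(\alpha)=s$. The constants may depend on $f$ and $\alpha$. The *exceptional set* is
$$E(T)=\{s\ne0:\ p_T(s)>2^{n-1}\}.$$

Kung and Traub [2] constructed methods of order $2^{n-1}$ and conjectured that this order is maximal. Woźniakowski [3] treated Hermitian information, and Colbrook [4] recently proved the full conjecture. His counterexample shows that some slope lies outside $E(T)$, but that slope is produced by his construction and is not prescribed. Single exceptional slopes are familiar from Steffensen-type methods. For example, the order of the method in [5] rises from eight to twelve when a parameter equals $1/f'(\alpha)$. We know of no earlier bound on the measure or dimension of $E(T)$.

We prove that, among methods with $n\ge2$ evaluations that are free from second derivative,
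$$\max_T\ \dim_H E(T)=\frac{n-2}{n-1}.\tag{1.2}$$
For $n\ne3$ the same holds among all methods. In particular, each of these methods obeys the Kung–Traub bound at almost every individual slope.

Section 2 develops the extremal methods. Section 3 proves the upper bound for $n\ne3$. Section 4 treats three evaluations, the cost of the methods in [1], and Section 5 concludes.

## 2. Development of Methods and Convergence Analysis

We modify the inverse interpolation of [2] by rounding its estimate of $1/s$ to a fixed nonempty closed set $A\subset\mathbb R$. Rounding with a slowly shrinking tolerance is a device we borrow from Cover's test for rationality [6].

Put $x_0=x$ and $y_i=f(x_i)$. For $j=1,\dots,n-1$, let $R_j$ be the polynomial of degree at most $j$ with
$$R_j(y_i)=x_i\quad(0\le i<j),\qquad R_j'(y_0)=1/f'(x),$$
and let $\omega_j(y)=(y-y_0)^2\prod_{0<i<j}(y-y_i)$. If $\operatorname{dist}(R_j'(0),A)\le|y_0|^{1/2}$, let $\gamma_j$ be the least point of $A$ nearest to $R_j'(0)$. Otherwise let $\gamma_j=R_j'(0)$. Define
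$$x_j=R_j(0)+\frac{\omega_j(0)}{\omega_j'(0)}\bigl(\gamma_j-R_j'(0)\bigr),\qquad T_f(x)=x_{n-1}.\tag{2.1}$$
If some $y_i$ is zero or a formula is undefined, the current iterate is returned. One step costs $n-1$ values of $f$ and one value of $f'$.

**Theorem 2.1.** *For every nonempty closed $A$, method (2.1) has order at least $2^{n-1}$ at all slopes. For each $n\ge3$, the set $A$ can be chosen so that $\dim_HE(T)\ge(n-2)/(n-1)$.*

*Proof.* Let $e=|x-\alpha|$. Write the local inverse of $f$ as $R_j+\omega_j\psi_j$. The function $\psi_j$ is a divided difference of the inverse, so $\psi_j(0)$ and $\psi_j'(0)$ are bounded. Evaluating the inverse and its derivative at zero gives
$$\alpha=R_j(0)+\omega_j(0)\psi_j(0),\qquad \frac1s=R_j'(0)+\omega_j'(0)\psi_j(0)+\omega_j(0)\psi_j'(0).$$

Assume inductively that $y_i=O(e^{2^i})$ and $y_i=o(y_{i-1})$ for $0<i<j$. Then $|\omega_j(0)/\omega_j'(0)|$ is comparable to $|y_{j-1}|$, and $\omega_j'(0)=O(e^{2^{j-1}})$. Hence $R_j'(0)-1/s=O(e^{2^{j-1}})$.

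For small $e$, rounding takes place if and only if $1/s\in A$. In either case $|\gamma_j-1/s|\le2|R_j'(0)-1/s|$. Eliminating $\psi_j(0)$, we obtain
$$\gamma_j-\frac1s=O(e^{2^{j-1}}),\qquad x_j-\alpha=O\Bigl(|y_{j-1}|\bigl(|\gamma_j-1/s|+e^{2^j}\bigr)\Bigr).\tag{2.2}$$
This completes the induction and proves the first assertion.

For a set $D$ of positive integers, let
$$A(D)=\Bigl\{\sum_{t\in D}\epsilon_t2^{-t}:\ \epsilon_t\in\{0,1\}\Bigr\}.$$
This set is compact, and its Hausdorff dimension is the lower density of $D$ [7, Section 1.4]. If $D$ misses an interval $(u,v)$ with $v\ge u+3$, comparison of digits shows that
$$\gamma,\gamma'\in A(D),\quad|\gamma-\gamma'|<2^{-u-1}\quad\Longrightarrow\quad|\gamma-\gamma'|\le2^{1-v}.\tag{2.3}$$

For $k\ge3$, put $b=2^{1/(1+k(n-1))}$ and $\theta=1/k$. Let $D_k$ consist of the positive integers $t$ for which $\log_bt$ does not lie in $(0,1+2\theta)$ modulo $n-1$. Summing a geometric series shows that its lower density is
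$$\frac{b^{\,n-2-2\theta}-1}{b^{\,n-1}-1},$$
which tends to $(n-2)/(n-1)$ as $k\to\infty$. The closed set $A=\bigcup_{k\ge3}(2k+A(D_k))$ therefore has dimension $(n-2)/(n-1)$.

Let $1/s\in2k+A(D_k)$ and $L=\log_2(1/e)$. Since $\log_b2\equiv1$ modulo $n-1$, there is $j\in\{1,\dots,n-1\}$ with $\log_b(2^{j-1}L)\in[\theta,1+\theta)$ modulo $n-1$. Then $D_k$ misses $(b^{-\theta}2^{j-1}L,\ b^{\theta}2^{j-1}L)$. By (2.2) and (2.3),
$$\gamma_j-1/s=O(e^{b^\theta2^{j-1}}).$$
Consequently $x_j-\alpha=O(e^{2^j+\eta})$, where $\eta=b^\theta-1>0$. By (2.2), the extra factor $e^\eta$ persists in the remaining steps. Thus $p_T(s)\ge2^{n-1}+\eta$, and $E(T)$ contains all reciprocals of points of $A$. ∎

## 3. The Upper Bound

**Theorem 3.1.** *Let $T$ be a method with $n\ge2$ evaluations. If $n=3$, assume that $T$ is free from second derivative. Then $\dim_HE(T)\le(n-2)/(n-1)$.*

We construct functions that give identical answers but have well-separated roots. Keeping the root away from zeros of Wronskians is Colbrook's idea [4], and Lemma 3.4 is a variant of his estimates. The additional difficulty is that all slopes must stay in a given set, which may have gaps at many scales.

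### 3.1. Reduction to a uniform estimate

Let $X$ be the separable Banach space of real entire functions with $\|f\|=\sum_k|f^{(k)}(0)|<\infty$. A *functional* will mean a map $f\mapsto f^{(k)}(z)$. It has norm at most $\exp|z|$. By Hermite interpolation, distinct functionals are linearly independent on polynomials.

A run of $T$ is *rational* if its starting point and answers are rational. There are countably many such runs. A *cell* consists of:

- a finite set $\Lambda$ of equations $f^{(k)}(z)=y$ occurring in rational runs;
- an open interval $I$ with rational endpoints whose closure contains no node of $\Lambda$;
- an open ball $U\subset X$ of rational radius, centred at a rational polynomial, such that every $f\in U$ has a root $\alpha_f\in I$, and $|f'|$ is bounded away from zero on $I$, uniformly in $f\in U$.

There are countably many cells. The functions *of the cell* are the members of $U$ that satisfy $\Lambda$. For $p>1$, a cell is *good* for $(s,p)$ if it contains a function of slope $s$, and
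$$|T_f(x)-\alpha_f|\le|x-\alpha_f|^p\tag{3.1}$$
holds for every such function and every rational run on it that starts in $I\setminus\{\alpha_f\}$ and has no node at $\alpha_f$.

**Lemma 3.2.** *If $p_T(s)>p$, some cell is good for $(s,p)$.*

*Proof.* We preserve earlier answers, as in [8] and [4]. Suppose that no cell is good, and start with a cell containing $t\mapsto st$.

Given a cell containing a function of slope $s$, choose such a function $f_k$ and a run from $x_k$ violating (3.1). Add the equations of this run to $\Lambda$. Shrink $I$ around $\alpha_{f_k}$ so that its closure avoids $x_k$ and the new nodes, and so that $|T_{f_k}(x_k)-a|>|x_k-a|^p$ for all $a\in I$. Then shrink $U$ to obtain a new cell containing $f_k$. We arrange that the closure of each new interval and ball lies in its predecessor, and that the diameters tend to zero.

The $f_k$ converge to some $f\in X$ with a root $\alpha$ of slope $s$ lying in all the intervals. Every chosen run is also a run on $f$. Hence $|T_f(x_k)-\alpha|>|x_k-\alpha|^p$ with $x_k\to\alpha$ and $x_k\ne\alpha$. This contradicts $p_T(s)>p$. ∎

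For a given cell, let $Q$ be the product of the factors $(t-z)^{k+1}$ over the equations in $\Lambda$. Adding a multiple of $Q$ preserves $\Lambda$, and $|Q|$ is bounded below on $I$. By adding a small combination of $Q$ and $tQ$, we can move a root to a nearby rational point without changing its slope.

It follows that $\{s:p_T(s)>p\}$ is a countable union of sets $S$ of the following kind. There are one cell, one rational $x\in I$ and one $\delta>0$ such that, for every $s\in S$:

- the cell is good for $(s,p)$;
- it contains a function $f_s$ with root $x$ and slope $s$ whose $\delta$-neighbourhood lies in $U$.

Each such $S$ is bounded and bounded away from zero. Hausdorff dimension is countably stable, so it suffices to bound $\dim_HS$ for $p>2^{n-1}$.

We fix these data. Below, a scale $e$ tends to zero, and the constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ do not depend on it.

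### 3.2. Moving the root and the slope

For polynomials $h,g$, put
$$\sigma(h,g;a)=\frac{|hg'-h'g|}{|h|+|h'|+|g|+|g'|}(a).$$
On $I$ we have $\sigma(Qh,Qg;a)\asymp\sigma(h,g;a)$. If $g(a)=0$, then
$$\sigma(h,g;a)\asymp\min\bigl\{|h|,\ |g'|,\ |g'h/h'|\bigr\}(a),\tag{3.2}$$
where the last term is omitted if $h'(a)=0$.

**Lemma 3.3.** *Let $f$ be a function of the cell, at distance $\gtrsim1$ from the complement of $U$, with root $\alpha$ and slope $s$. Let $h,g$ be polynomials of norm $\lesssim1$ annihilated by the functionals of $\Lambda$.*

*(a) If $a\in I$ and $\epsilon=|a-\alpha|/\sigma(h,g;a)$ is small enough, then adding a combination of $h,g$ with coefficients $O(\epsilon)$ gives a function of the cell with root $a$ and slope $s$.*

*(b) There is $K_0\ge1$, depending only on the cell, with the following property. Suppose that $|h'(\alpha)|>K_0|h(\alpha)|$. Then every slope $\tilde s=s+o(|h'(\alpha)|)$ is attained by a function $f+uh$ with $u=o(1)$. The roots and slopes of any two of these functions satisfy*
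$$|\tilde\alpha_1-\tilde\alpha_2|\asymp|h(\alpha)/h'(\alpha)|\,|\tilde s_1-\tilde s_2|.$$

*Proof.* For (a), the correction must have value $-f(a)$ and derivative $s-f'(a)$ at $a$. Both are $O(|a-\alpha|)$, so Cramer's rule gives the result.

For (b), let $f_u=f+uh$ have root $\alpha(u)$ and slope $s(u)$. Then
$$\alpha'(u)=-h/f_u',\qquad s'(u)=h'-hf_u''/f_u',$$
with the right sides evaluated at $\alpha(u)$. The first equation gives $\frac{d}{du}h(\alpha(u))=O(|h(\alpha(u))|)$, so $h(\alpha(u))=(1+O(u))h(\alpha)$. Hence $\alpha(u)-\alpha=O(|uh(\alpha)|)$ and $h'(\alpha(u))=(1+O(u))h'(\alpha)$.

Choose $K_0\ge1$ to exceed four times the supremum of $|f''/f'|$ over $U\times I$. Then $s'(u)/h'(\alpha)\in[1/2,2]$ for small $|u|$. Integrating both equations finishes the proof. ∎

We can also make a new answer rational, provided that the root is not a node. If the new functional occurs in $\Lambda$ or has already been answered, its value is rational. Otherwise, linear independence gives an arbitrarily small polynomial correction that makes it rational and preserves $\Lambda$, the earlier answers, the root and the slope. We call this *adjusting the answer*.

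### 3.3. Polynomials that preserve the answers

Let $\mathcal P_m$ denote the real polynomials of degree at most $m$, and let $\ell_1,\ell_2,\dots$ be the functionals in a run from $x$. For $m\le n+1$, set $V_0^m=\mathcal P_m$. For $1\le j\le\min(m,n)$, choose a hyperplane $V_j^m$ of $V_{j-1}^m$ on which $P\mapsto\ell_j(QP)$ vanishes. Thus $\dim V_j^m=m+1-j$. Let $q_j$ span $V_j^j$, with $\|q_j\|=1$.

Let $Z_j$ consist of the node of $\ell_j$ and the complex zeros of the Wronskians of the spaces $V_j^m$. If $q_2$ is quadratic, we add its critical point to $Z_2$. The size of $Z_j$ is bounded in terms of $n$, and $Z_j$ is known before the $j$th answer is given.

**Lemma 3.4.** *Let $j\ge2$ and $1\ge r_0\ge\dots\ge r_{j-1}>0$, and put $\Pi_i=r_0\cdots r_{i-1}$. Suppose that $a\in I$ and $\operatorname{dist}(a,Z_i)\gtrsim r_{i-1}$ for $1\le i\le j$. Then, for these $i$ and all $h\in V_i^m$,*
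$$\sum_{l\le m}r_{i-1}^l|h^{(l)}(a)|\lesssim\sum_{l\le m-i}r_{i-1}^l|h^{(l)}(a)|,\tag{3.3}$$
$$\Pi_i\|h\|\lesssim\sum_{l\le m-i}r_{i-1}^{\,l-m+i}|h^{(l)}(a)|.\tag{3.4}$$
*In particular, $q=q_j$ satisfies*
$$|q(a)|\gtrsim\Pi_j,\qquad|q'(a)|\lesssim\frac{|q(a)|}{r_{j-1}},\qquad\frac{|q(a)|}{r_{j-2}}+|q'(a)|\gtrsim\Pi_{j-1},\tag{3.5}$$
*and there is $g\in V_j^{j+1}$ with*
$$\|g\|=1,\qquad g(a)=0,\qquad|g'(a)|\gtrsim\Pi_j.\tag{3.6}$$

*Proof.* For (3.3), change the variable affinely so that $a=0$ and the Wronskian $W$ of $V_i^m$ has no zero in the open unit disc. Take a basis with orthonormal coefficient vectors. Independent polynomials have a nonzero Wronskian, so compactness of the set of such bases gives $\|W\|\gtrsim1$. The factorization $W(t)=W(0)\prod(1-t/\zeta)$, with all $|\zeta|\ge1$, gives $|W(0)|\gtrsim1$. The map $h\mapsto(h(0),\dots,h^{(m-i)}(0))$ thus has a bounded matrix with determinant bounded away from zero. Its inverse is bounded, which proves (3.3).

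Denote the right side of (3.4) by $F_i$, with $r_{-1}=1$. Since $r_{i-2}\ge r_{i-1}$, inequality (3.3) gives $F_{i-1}\lesssim F_i/r_{i-1}$. The spaces are nested and $F_0\asymp\|h\|$, so iteration gives (3.4).

For (3.5), take $m=j$ and $i=j$ or $j-1$. For (3.6), take $m=j+1$ and $i=j$, noting that $V_j^{j+1}$ has dimension two. ∎

### 3.4. Choice of scales

The next lemma uses the pigeonhole regularization of trees familiar from Bourgain's work [9].

**Lemma 3.5.** *Let $0<d<\dim_HS$ and $\lambda>1$, and let $H,M\ge2$ be integers. There is $c>0$ such that, for arbitrarily large $N$, there are a finite set $S_N\subset S$ and a finite union of closed intervals $B\subset[1,H]$ with these properties:*

1. *$S_N$ contains $M$ points at mutual distances at least $c$.*
2. *For every $s\in S_N$ and $t\in B$, there are $M$ points of $S_N$ within $2^{-Nt/\lambda}$ of $s$ and at mutual distances at least $2^{-N\lambda t}$.*
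3. *$|B\cap[1,t]|\ge dt-3$ for $1\le t\le H$.*

*Proof.* By Frostman's lemma [7, Section 3.1], $\overline S$ carries a probability measure $\nu$ with $\nu(J)\le C|J|^d$ for all intervals $J$. Fix an integer $m$ with $1+1/m\le\lambda$. Put $t_k=1+k/m$ for $0\le k\le k_1=m(H-1)$, and let $N$ be a large multiple of $m$. Dyadic intervals of length $2^{-Nt_k}$ form level $k$ of a tree.

First retain the intervals of level $k_1$ with positive mass. For $k=k_1-1,\dots,0$, divide the intervals of level $k$ into those with at least $2M$ retained children and those with between $1$ and $2M-1$. Keep the class with more retained mass, and discard the other class with its descendants. Mass at least $2^{-k_1}$ survives.

Let $B$ be the union of the intervals $[t_k,t_{k+1}]$ for which the first class was kept. Since $\nu$ has no atoms, each surviving interval of level $k_1$ meets $S$. Choose one point of $S$ in each to form $S_N$.

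Property 2 follows by taking every second retained child of the appropriate ancestor of $s$. If property 1 failed, $M$ intervals of length $2c+o(1)$ would cover the surviving mass, which is impossible for small $c$.

Finally, the number of surviving intervals of level $k$ is $\gtrsim2^{dNt_k}$ by the mass bound. It is $\lesssim2^{N(1+|B\cap[1,t_k]|)}$ by counting children. Hence $|B\cap[1,t_k]|\ge dt_k-1-o(1)$, which gives property 3. ∎

**Lemma 3.6.** *Let $n\ge2$, $(n-2)/(n-1)<d<1$ and $\mu>1$. If $H$ is large enough, every finite union of closed intervals $B\subset[1,H]$ with property 3 contains a point $L$ such that:*

*(a) $\mu^iL\in B$ for $0\le i\le n-2$;*

*(b) if $n\ge4$, then $B$ meets $[\tau\rho,(\tau+\frac12)\rho]$ whenever $1\le\tau\le\frac32$ and $\rho=\mu^iL$ with $1\le i\le n-2$.*

*Proof.* Put $G=[1,H]\setminus B$ and $\Gamma(t)=|G\cap[1,t]|$. Fix $\theta$ with $1-d<\theta<1/(n-1)$. There is $t_0\ge1$, independent of $B$ and $H$, such that $\Gamma(t)\le\theta t$ for $t\ge t_0$. Define
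$$\Phi=\int_{t_0}^H\Bigl(1-(n-1)\frac{\Gamma(t)}t\Bigr)\frac{dt}t\ \ge\ \bigl(1-(n-1)\theta\bigr)\log\frac H{t_0}.$$
We measure sets of points $L$ by $dt/t$. Integration by parts gives
$$\int_G\frac{dt}t=\int_1^H\frac{\Gamma(t)}{t^2}\,dt+O(1).$$
Hence the points $L\in[t_0,H/(2\mu^n)]$ satisfying (a) have measure at least $\Phi-O(1)$. This settles $n\le3$.

Suppose that such an $L$ violates (b) at $\rho$. Since $\rho\in B$, some component of $G$ has endpoints $u<v$ with
$$\rho\le u\le3\rho/2,\qquad v-u\ge\rho/2.\tag{3.7}$$
Thus $u\ge t_0$ and $v\ge4u/3$. Call a component with these last two properties *long*. It satisfies $\Gamma(v)\ge v/4$, so none exists when $n\ge5$.

Let $n=4$. For a long component, put $w=3-2v/u\le1/3$. From $\Gamma(u)+v-u\le\theta v$ we obtain
$$\Gamma(u)<wu/3,\qquad w\ge3-2/(1-\theta)>0.$$
Condition (3.7) confines $\rho$ to $[2u/3,(1-w)u]$. There are two choices of $i$, so this component excludes a set of points $L$ of measure at most
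$$2\log\frac{3(1-w)}2\le1-3w.$$

An earlier long component ending at $v'$ has $v'/4\le\Gamma(u)$, so $v'<4wu/3$. The intervals $[4wu/3,u]$ are therefore disjoint. All but $O(1)$ of them lie in $[t_0,H]$, and each of those contributes to $\Phi$ at least
$$\int_{4wu/3}^u\Bigl(1-\frac{wu}t\Bigr)\frac{dt}t=\log\frac3{4w}-\frac34+w\ \ge\ \log3+\frac14-3w\ \ge\ \frac43(1-3w).$$
The total excluded measure is at most $\frac34\Phi+O(1)$, so a suitable $L$ remains for large $H$. ∎

### 3.5. Proof of Theorem 3.1 for $n\ne3$

Suppose that $p>2^{n-1}$ and $\dim_HS>d>(n-2)/(n-1)$. Choose $\lambda>1$ so that $\mu=2\lambda^3$ satisfies $\mu^{n-1}<p$. Let $M\ge5$ exceed the possible sizes of the sets $Z_j$. Take $H,N,S_N,B,L$ from Lemmas 3.5 and 3.6, and put
$$e=2^{-NL/\lambda^2},\qquad r_0=e,\qquad r_j=e^{\mu^{j-1}}\quad(j\ge1).$$
Then $e\to0$ as $N\to\infty$. By induction, $\Pi_{j-1}\ge r_{j-1}$ and $\Pi_j\ge r_{j-1}^2$ for $j\ge2$.

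We prove the following statement for $j=1,\dots,n$.

**Claim $j$.** *There are $M$ functions of the cell, with slopes in $S_N$, that give the same rational first $j$ answers in the run from $x$. Their roots are at mutual distances $\gtrsim r_j$, and each root $\alpha$ satisfies*
$$|\alpha-x|\asymp e,\qquad\operatorname{dist}(\alpha,Z_i)\gtrsim r_{i-1}\quad(1\le i\le j).$$

The first step will change a function $f_s$ by at most $\delta/2$ in norm, and each later step by $o(1)$. Thus Lemma 3.3 remains applicable throughout.

*The first evaluation.* The set $Z_1$ does not depend on $e$, so its distance condition follows from $|\alpha-x|\asymp e$.

Suppose first that $\ell_1(f)=f(x)$. Fix a rational $y\in[e,2e]$. Lemma 3.3(a), applied with $Q$ and $tQ$, moves the root of $f_s$ to any nearby point $a$. The resulting value at $x$ is continuous in $a$ and equals $s(x-a)+O((x-a)^2)$. It therefore equals $y$ for some $a=x-y/s+O(e^2)$. Doing this for the $M$ slopes in property 1 proves Claim 1.

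For any other $\ell_1$, choose fixed polynomials $h,g$, annihilated by $\ell_1$ and the functionals of $\Lambda$, such that $h(x)=1$ and $g$ vanishes at $x$ to order exactly one or two. They exist by linear independence. Their Wronskian vanishes at $x$ to order at most one, so $\sigma(h,g;a)\gtrsim e$ when $|a-x|\asymp e$.

Take any $s\in S_N$, move the root of $f_s$ to $x+e$ using $Q$ and $tQ$, and adjust the answer. Then use $h,g$ to move the root to each of the points $x+(1+kc')e$, $1\le k\le M$, where $c'>0$ is a small constant. This again proves Claim 1.

*The later evaluations.* Assume Claim $j-1$, and write $r=r_{j-1}$. The common answers determine $\ell_j$ and $Z_j$. Since $M>|Z_j|$, one of the functions has a root $\alpha$ with $\operatorname{dist}(\alpha,Z_j)\gtrsim r$. Choose this function and adjust its $j$th answer. Lemma 3.4 applies at all points $a=\alpha+o(r)$.

It remains to produce, without changing the $j$ answers, $M$ roots within $o(r)$ of $\alpha$ and at mutual distances $\gtrsim r_j=r^\mu$. Write $q=q_j$ and $\rho=\mu^{j-2}L$, so that $r=2^{-N\rho/\lambda^2}$. Fix $K=2K_0+2\sup_I|Q'/Q|$.

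*Case 1: $|q'(\alpha)|\le K|q(\alpha)|$.* Since $|q(\alpha)|\gtrsim r^2$ and $r_j=o(r^2)$, we have $|q'(a)|\lesssim|q(a)|$ at the points $a=\alpha+kr_j$, $1\le k\le M$. By (3.2), (3.5) and (3.6), $\sigma(q,g;a)\gtrsim\Pi_j\ge r^2$. Lemma 3.3(a), applied to $Qq$ and $Qg$, moves the root to each of these points with the slope unchanged.

*Case 2: $|q'(\alpha)|>K|q(\alpha)|$ and $|q'(\alpha)|\ge c_0r$,* where $c_0\in(0,1)$ is a sufficiently small constant. Since $\rho\in B$, property 2 supplies $M$ slopes within $r^\lambda=o(r)$ of the present slope, at mutual distances at least $r^{\lambda^3}$. Attain them by Lemma 3.3(b) with $h=Qq$. By (3.5),
$$r\lesssim|h(\alpha)/h'(\alpha)|\le1.$$
The new roots are therefore within $o(r)$ of $\alpha$ and at mutual distances $\gtrsim r^{1+\lambda^3}\ge r^\mu$.

*Case 3: $K|q(\alpha)|<|q'(\alpha)|<c_0r$.* This cannot occur for $j=2$. Indeed, the definition of $Z_2$ gives $|q''|\lesssim|q'(\alpha)|/e$, and hence $1=\|q\|\lesssim|q'(\alpha)|/e$.

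So $j\ge3$, and therefore $n\ge4$. The last inequality of (3.5) gives $|q(\alpha)|\gtrsim rr_{j-2}=r^{1+1/\mu}$. Since $\mu>2$, we can write $|q'(\alpha)|=r^\tau$ with $1\le\tau\le3/2$, and
$$|q(\alpha)/q'(\alpha)|\gtrsim r^{3/2-\tau}.$$
By Lemma 3.6(b), there is $\tau'\in[\tau,\tau+\frac12]$ with $\tau'\rho\in B$. Property 2 supplies $M$ slopes within $r^{\lambda\tau'}=o(|q'(\alpha)|)$ of the present slope, at mutual distances at least $r^{\lambda^3\tau'}$. Attain them as in Case 2. The roots move by $o(r)$. Their mutual distances are $\gtrsim r^\mu$, because
$$\lambda^3\tau'+\tfrac32-\tau\le(\lambda^3-1)\tau'+2\le2\lambda^3=\mu.$$

This proves Claim $j$. The functions in Claim $n$ have a common rational run, with no node at any of their roots. Their slopes lie in $S$, so (3.1) puts all their roots within $O(e^p)$ of the common output. Thus $e^{\mu^{n-1}}\lesssim e^p$, which is false for small $e$. ∎

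## 4. The Special Case of Three Evaluations

Throughout this section $n=3$, and $T$ is free from second derivative. Lemma 3.6(b) is not available, so we handle Case 3 by examining the evaluations directly.

We first remove the multiplier $Q$. Fix $\delta_0\in(0,1)$ with $[x-\delta_0,x+\delta_0]\subset I$. If $\ell_j$ has its node outside this interval, or repeats an earlier functional, let $\tilde\ell_j$ be evaluation at $x+j$. Otherwise let $\tilde\ell_j=\ell_j$. The functionals $\tilde\ell_j$ are distinct, and their nodes are bounded.

**Lemma 4.1.** *Let $P\in\mathcal P_4$ be annihilated by $\tilde\ell_1,\dots,\tilde\ell_j$, and let $|a-x|\le\delta_0/16$. There is a polynomial $h$, annihilated by $\ell_1,\dots,\ell_j$ and the functionals of $\Lambda$, with $h(a)=P(a)$, $h'(a)=P'(a)$ and $\|h\|\lesssim\|P\|$.*

*Proof.* One of the four sets $2^{-k-1}\delta_0<|t-x|\le2^{-k}\delta_0$, $0\le k\le3$, contains no node of $\ell_1,\dots,\ell_j$. It divides these nodes into inner and outer ones. Put
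$$Q_1(t)=Q(t)\prod_{z\text{ outer}}\Bigl(\frac{t-z}{x-z}\Bigr)^2.$$
Then $\|Q_1\|\lesssim1$, and each derivative of $1/Q_1$ is uniformly bounded on the inner interval. Let $h$ be $Q_1$ times the Hermite interpolant of $P/Q_1$ at the zeros of $(t-a)^2\prod_{z\text{ inner}}(t-z)^2$. The coefficients in the Newton form of this interpolant are $O(\|P\|)$, which proves the lemma. ∎

Now define $V_j^m$, $q_j$ and $Z_j$ using the functionals $\tilde\ell_j$, without the factor $Q$, and write $z_j$ for their nodes. Lemma 3.4 is unchanged. In Section 3.5, Lemma 4.1 replaces multiplication by $Q$ at the later evaluations.

We also enlarge $Z_2$ by the six points
$$\frac{\beta z_1-\beta'z_2}{\beta-\beta'},\qquad\beta\ne\beta',\quad\beta,\beta'\in\Bigl\{1,\frac{1+\sqrt3}2,\frac{1-\sqrt3}2\Bigr\}.\tag{4.1}$$
Avoiding them prevents the root and a derivative node from being the two Gauss quadrature points between two value nodes.

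**Lemma 4.2.** *Assume the hypotheses of Lemma 3.4 with $j=3$, $r_0=r_1=e$ and $r_2\le e^2$, and put $q=q_3$. There is $c>0$ such that, if $|q(a)|+|q'(a)|\le ce^2$, then some $g\in\mathcal P_4$ of norm $\lesssim1$, annihilated by all three $\tilde\ell_j$, satisfies $\sigma(q,g;a)\gtrsim e^2r_2$.*

*Proof.* Translate so that $a=0$. For small $c$, inequalities (3.5) and (3.3) give
$$|q(0)|\gtrsim e^3,\qquad|q^{(l)}(0)|\lesssim|q(0)|e^{-l}\quad(l\ge1).\tag{4.2}$$
In particular, every zero of $q$, and so every value node, has modulus $\gtrsim e$.

Suppose first that $\tilde\ell_3$ is a derivative and $\zeta=|z_3|\le c_1e$, with $c_1$ a small constant. We have $\zeta\gtrsim r_2$. Take $g$ as in (3.6). Expand $g'(z_3)=0$ at zero, and bound $g'''(0)$ and $g^{(4)}(0)$ by (3.3) for $V_2^4$. For small $c_1$, this gives $|g''(0)|\lesssim|g'(0)|/\zeta$. Inequality (3.4) for $V_2^4$ then gives $|g'(0)|\gtrsim e^2\zeta$. Likewise, $q'(z_3)=0$ and (4.2) give $|q'(0)|\lesssim\zeta|q(0)|/e^2$. By (3.2),
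$$\sigma(q,g;0)\gtrsim\min\{e^3,e^2\zeta,e^4\}\gtrsim e^2r_2.$$

We may now assume that all three nodes have modulus $\gtrsim e$. There are four possibilities.

If all three functionals are values, take $g=tq$. Then (3.2) and (4.2) give $\sigma\gtrsim e^4$.

If all three are derivatives, then $q=\pm1$, contrary to the hypothesis.

In the other two cases, $q$ has a zero in a fixed bounded interval, so $\|q'\|\asymp1$. If there are two derivative nodes $z,z'$, then $|q'(0)|\asymp|zz'|\gtrsim e^2$. This is excluded for small $c$.

There remain one derivative node $z$ and two value nodes $\xi\pm b$. Put $\omega=(t-\xi)^2-b^2$. The polynomial $q'/(t-z)$ has degree at most one, norm $\asymp1$, and value $O(ce)$ at zero. Hence
$$q=\kappa\,\omega(t)(t-y),\qquad q'=3\kappa(t-z)(t-z^*),\qquad|\kappa|\asymp1,\quad z^*=O(ce).$$
Comparing coefficients, and integrating $q'$ between the value nodes, we obtain
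$$2y-z=2z+3z^*-4\xi,\qquad b^2=3(z-\xi)(\xi-z^*).$$

If $|2y-z|\le ce$, these identities give $\xi=z/2+O(ce)$ and $|b|=\frac{\sqrt3}2|z|+O(ce)$. The three nodes are then $z$ and $\frac{1\pm\sqrt3}2z+O(ce)$. Consequently one of the points (4.1) is $O(ce)$. For small $c$, this contradicts $\operatorname{dist}(0,Z_2)\gtrsim e$.

Thus $|2y-z|>ce$. Fix $c$ and take $g=\omega(t)(t-z)^2$. At zero,
$$|qg'-q'g|=|\kappa|\,\omega(0)^2|z||2y-z|\gtrsim\omega(0)^2|z|e.$$
Moreover $|q(0)|+|q'(0)|\lesssim e^2$ and $|g(0)|+|g'(0)|\lesssim|\omega(0)|z^2/e$. Since $|\omega(0)|\gtrsim e^2$ and $e\lesssim|z|\lesssim1$, we get $\sigma\gtrsim e^4\ge e^2r_2$. ∎

*Proof of Theorem 3.1 for $n=3$.* Follow Section 3.5. Only Case 3 at $j=3$ needs a new argument. There $|q(\alpha)|+|q'(\alpha)|\lesssim r_2=o(e^2)$, so Lemma 4.2 applies at each point $a=\alpha+kr_3$, $1\le k\le M$. Since $r_3=o(e^2r_2)$, Lemmas 4.1 and 3.3(a) move the root to these points without changing the slope or the answers. This proves Claim 3, and the same contradiction follows. ∎

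The same tools determine the supremum of the orders attainable on sets of positive dimension.

**Theorem 4.3.** *For every three-evaluation method free from second derivative, the set $\{s:p_T(s)>5\}$ has Hausdorff dimension zero. For every $p<5$, some method (2.1) with $n=3$ has order at least $p$ on a set of slopes of positive Hausdorff dimension.*

*Proof.* Let $p>5$, and suppose that one of the sets $S$ of Section 3.1 has positive dimension. Choose $\lambda>1$ with $3\lambda+2\lambda^3<p$. For large $H$, Lemma 3.5 supplies a point $t\in B$. Define $e$ by $e^2=2^{-Nt/\lambda^2}$, and put
$$r_0=r_1=e,\qquad r_2=e^{3\lambda},\qquad r_3=e^{2\lambda^3}r_2.$$

Claim 1 holds as before. At the second evaluation, (3.2), (3.5) and (3.6) give $\sigma\gtrsim e^3$. Since $r_2=o(e^3)$, Lemma 3.3(a) proves Claim 2 without changing the slope.

At the third evaluation, select a root $\alpha$ with $\operatorname{dist}(\alpha,Z_3)\gtrsim r_2$ and adjust the answer. Let $c$ be the constant of Lemma 4.2.

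- If $|q'(\alpha)|>K|q(\alpha)|$ and $|q'(\alpha)|\ge ce^2/4$, apply Lemma 3.3(b). Property 2 gives slopes within $e^{2\lambda}$ of the present slope and separated by $e^{2\lambda^3}$, and $|q(\alpha)/q'(\alpha)|\gtrsim r_2$.
- Otherwise, the argument of Case 1 or Lemma 4.2 gives $\sigma\gtrsim e^2r_2$ at the points $\alpha+kr_3$. Apply Lemma 3.3(a).

In both cases we obtain $M\ge5$ functions with a common rational run, whose roots are within $o(e)$ of $\alpha$ and at mutual distances $\gtrsim r_3$. At least two of the roots are not nodes. Then (3.1) gives $r_3\lesssim e^p$, a contradiction.

For the second assertion, let $0<\epsilon<1/4$. Let $D$ be the set of integers in $\bigcup_{i\ge1}[4^i,(1+\epsilon)4^i]$, which has positive lower density, and take $A=1+A(D)$. Let $1/s\in A$, $e=|x-\alpha|$ and $L=\log_2(1/e)$.

If $D$ misses $((2-\epsilon)L,3L)$, then (2.2) and (2.3) give $\gamma_2-1/s=O(e^3)$, and so $x_2-\alpha=O(e^5)$.

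Otherwise there is $i$ with $\beta L<4^i<3L$, where $\beta=(2-\epsilon)/(1+\epsilon)$. The preceding block of $D$ ends before $15L/16$, so $D$ misses $(15L/16,\beta L)$. Now (2.2) and (2.3) give $\gamma_1-1/s=O(e^\beta)$, then $y_1=O(e^{1+\beta})$, and finally $x_2-\alpha=O(e^{3+\beta})$.

Thus $p_T(s)\ge3+\beta$ whenever $1/s\in A$, and $3+\beta\to5$ as $\epsilon\to0$. ∎

## 5. Conclusions

The error equation of the conic variants of Cauchy's method shows that a method can gain order at a particular slope. For methods without memory that use $n\ge2$ evaluations of $f$ or $f'$, the slopes at which the order exceeds $2^{n-1}$ form a set of dimension at most $(n-2)/(n-1)$, and this value is attained. At the cost of the methods in [1], order four can be exceeded on a set of dimension $1/2$ but on no set of larger dimension, and order five can be exceeded only on a set of dimension zero.

The methods (2.1) establish sharpness and are not proposed for practical computation. We have not determined whether the bound $1/2$ for three evaluations remains true when higher derivatives are allowed.
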